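# The Price of Congestion in Mean-Field Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Bayesian optimisation has regret independent of the number of agents, but its bound grows exponentially with the number of actions. We determine the best regret exponent achievable independently of both. Actions form an arbitrary finite subset of $[0,1]^d$, and the payoff has bounded norm for a kernel that compares populations through their Matérn-$\nu$ mean embeddings. With $a=d/(2\nu+d)$, the minimax cumulative regret is

$$
T^{1-\theta+o(1)},\qquad \theta=\frac{1-a}{2+a(1-2a)_+}.
$$

For $\nu\le d/2$, this is the exponent for a single agent. For $\nu>d/2$, the regret is polynomially larger, because informative experiments concentrate the population and congestion makes them expensive. The gap disappears when exploration is free: the minimax simple regret has the single-agent exponent for every $\nu$.

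## 1. Introduction

Steinberg et al. (2025) study a controller that repeatedly chooses how to distribute a population of $M$ cooperating agents over actions $A$, given their contexts in $C$. The controller observes the noisy payoff of one representative agent. Their algorithm, MF-GP-UCB, has a regret bound free of $M$, but the bound contains $(\log T)^{|A||C|/2}$.

In applications, $A$ often discretises a low-dimensional space. Their taxi experiment uses up to 394 locations in Manhattan and only 250 rounds. Refining a map should eventually stop making the problem harder, since moving taxis to the next block barely changes the population. On the other hand, the decision space becomes infinite-dimensional in this limit. This leads to our question:

*If the action grid may be arbitrarily fine, is optimising a population any harder than optimising a single agent?*

The answer depends on smoothness and on whether exploration must be paid for. A single agent tests a location by going there. A controller can send its whole fleet there, but then pays for the congestion. If it keeps the fleet spread out, each location has only a small effect on the observed payoff. We compute the exponent that results from this trade-off.

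> **Contribution 1.** We give an algorithm with regret $O(T^{1-\theta+\delta})$ for every $\delta>0$, uniformly in $M$ and $A$.

> **Contribution 2.** We prove a matching $\Omega(T^{1-\theta})$ lower bound. When $\nu>d/2$, it rules out the usual kernel bandit rate $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain.

> **Contribution 3.** We show that simple regret retains the single-agent exponent. We also prove an $A$-independent Bayesian regret bound for MF-GP-UCB itself.

## 2. Related Work

**Kernel bandits.** For a single agent and a Matérn kernel, the minimax regret is $T^{(1+a)/2}$ up to logarithms (Valko et al., 2013; Scarlett et al., 2017; Li & Scarlett, 2022). The minimax simple regret is $T^{-(1-a)/2}$ up to logarithms (Vakili et al., 2021), and $\gamma_T\asymp T^a$ (Janz et al., 2026). Ma & Scarlett (2026) prove a general lower bound of order $\sqrt{T\gamma_T/\log T}$.

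Upper bounds of order $\sqrt{T\gamma_T}$ hide the metric entropy of the domain, which is polynomial in $T$ here. The entropy-free bound of Chowdhury & Gopalan (2017) has order $\gamma_T\sqrt T$. For $\nu>d/2$, our rate lies strictly between these two.

**Large decision sets.** Linear bandits can already have regret above $\sqrt{T\gamma_T}$ (Dani et al., 2008). Our hard instance resembles the parallel-bandit constructions of combinatorial optimisation (Audibert et al., 2014). There, the decision set forces the learner to spread out. Here, spreading is optional, and the kernel limits how strongly it can be rewarded. Replacing a union bound by a geometric argument in an elimination algorithm follows Wagenmaker et al. (2021).

**Kernels on distributions.** Gaussian kernels on mean embeddings are due to Christmann & Steinwart (2010). Embedding kernels have been used for optimisation over sets (Buathong et al., 2020) and for mean-field reinforcement learning (Wang et al., 2020). These works do not give minimax bandit rates. We credit individual proof techniques where they are used.

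## 3. Problem Statement

We use the protocol of Steinberg et al. (2025). Let $A\subset[0,1]^d$ and $C$ be finite, and let $p$ be a known distribution on $C$ with full support. We identify a policy $\xi\in\Delta_A^C$ with the joint law $\mu(x,c)=p(c)\xi(x|c)$, and write $\mathcal M_A$ for the set of these laws.

In round $t$, the controller chooses $\mu_t\in\mathcal M_A$. It observes $z_t=(x_t,c_t)\sim\mu_t$ and $y_t=f(z_t,\mu_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,R^2)$ and $R>0$. The population payoff is $g(\mu)=\sum_z\mu(z)f(z,\mu)$. The cumulative regret, and the simple regret of a final recommendation $\hat\mu$, are

$$
R_T=\sum_{t=1}^T\Big(\max_{\mathcal M_A}g-g(\mu_t)\Big),\qquad S_T=\max_{\mathcal M_A}g-g(\hat\mu).
$$

**Assumptions on the black-box function.** Let $k_\nu$ be a unit-variance Matérn kernel on $[0,1]^d$ with $\nu>0$, and put $k((x,c),(x',c'))=k_\nu(x,x')\mathbf 1\{c=c'\}$. Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k$. Write $\phi(z)=k(z,\cdot)$ and $m_\mu=\sum_z\mu(z)\phi(z)$, also for signed $\mu$. For a lengthscale $\ell>0$, define

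$$
K\big((z,\mu),(z',\mu')\big)=k(z,z')\exp\Big(-\frac{\|m_\mu-m_{\mu'}\|^2}{2\ell^2}\Big).
$$

**Assumption 3.1.** The payoff $f$ has norm at most $B$ in the RKHS of $K$.

Replacing $k$ by the identity kernel inside the exponential gives an RBF kernel on histograms, as in Steinberg et al. That kernel ignores which actions are close, and it admits no sublinear bound uniform in $A$. Indeed, with one context, its unit ball contains $\ell^{-1}\mu(x)e^{-\|\mu\|_2^2/2\ell^2}$ for every $x$, so the learner must search an unstructured set of $|A|$ actions.

We study

$$
\mathfrak R_T=\sup_A\ \inf_{\text{algorithms}}\ \sup_{\|f\|_K\le B}\mathbb E[R_T],
$$

and define $\mathfrak S_T$ in the same way from $S_T$. Throughout, $a$ and $\theta$ are as in the abstract, $T\ge2$, and $\delta\in(0,1-a)$ is arbitrary. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\nu,d,|C|,B,R,\delta$ and the lengthscales. They never depend on $A$, $M$, $p$ or $T$.

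*Table 1. Exponents of $T$, uniformly over action sets.*

| Quantity | Exponent | $\nu=5/2,\ d=2$ |
|---|---|---|
| Single agent, minimax regret | $(1+a)/2$ | $9/14$ |
| Population, generic bound $\gamma_T\sqrt T$ | $1/2+a$ | $11/14$ |
| Population, $T\,\mathfrak S_T$ | $(1+a)/2$ | $9/14$ |
| Population, $\mathfrak R_T$ | $1-\theta$ | $69/104$ |

## 4. Proposed Algorithm

The population payoff is linear in known features: $g(\mu)=\langle w,\Psi_\mu\rangle$ with $\|w\|\le B$ (Appendix A). Playing $\mu$ measures $w$ along $\Psi_\mu$. Playing two policies and subtracting the payoffs measures $w$ along the difference of their features.

The subroutine $\mathrm{Estimate}(\mathcal U,n)$ takes a finite set $\mathcal U$ of such directions. It sets $\lambda=\log(2|\mathcal U|T^2)$ and $V_0=\lambda I$. For $i=1,\dots,n$, it chooses

$$
u_i\in\arg\max_{u\in\mathcal U}\langle u,V_{i-1}^{-1}u\rangle,\qquad V_i=V_{i-1}+u_iu_i^*,
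$$

and takes a measurement $\tilde y_i$ along $u_i$. It returns $\hat w=V_n^{-1}\sum_i\tilde y_iu_i$.

Set $b=a+\delta$, $J=\lceil T^{a\theta}\rceil$ and $L=\lceil\log_2J\rceil$. Appendix B constructs a finite set $\mathcal X$ of policies with $O(J)$ atoms. It also constructs nested partitions $\mathcal C_0,\dots,\mathcal C_L$ of $\mathcal X$, ending in singletons. For a sufficiently large constant $\kappa_1$, put

$$
\Delta_n=\kappa_1(\log T)^2\,n^{-(1-b)/2}J^{(1-2a)_+/2}.
$$

**Algorithm 1: Mean-Field Chained Elimination**

Start with the active set $\mathcal E=\mathcal X$. For $n=1,2,4,\dots$, repeat the following until $T$ rounds are used.

1. In each cell of each $\mathcal C_j$ that meets $\mathcal E$, choose an active representative. Let $\pi_j\mu$ represent the cell of $\mu$.
2. For $\mu\in\mathcal E$, put $u_0(\mu)=\Psi_{\pi_0\mu}$ and $u_j(\mu)=\Psi_{\pi_j\mu}-\Psi_{\pi_{j-1}\mu}$ for $1\le j\le L$.
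3. For each $j$, compute $\hat w_j=\mathrm{Estimate}(\{u_j(\mu):\mu\in\mathcal E\},n)$.
4. Put $\hat g(\mu)=\sum_j\langle\hat w_j,u_j(\mu)\rangle$. Remove every $\mu$ with $\hat g(\mu)<\max_{\mathcal E}\hat g-2\Delta_n$.

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 satisfies $\mathbb E[R_T]\lesssim T^{1-\theta+\delta}$.*

*Proof sketch.* Every policy is the mean of a random policy with $O(J)$ atoms, at expected squared embedding distance $O(J^{-1/a})$. Since the rounding is unbiased, restricting to $\mathcal X$ costs only $O(J^{-1/a})$ per round.

Level $j$ of the chain has log-cardinality $O(2^j\log T)$, but its directions have size $O(2^{-j/2})$. These effects combine into an estimation error of roughly $n^{-(1-a)/2}2^{j(1-2a)/2}$. The coarsest level dominates when $a>1/2$, and the finest dominates when $a<1/2$. Balancing estimation against rounding gives $\theta$. The full proof is in Appendix B.

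Algorithm 1 only plays policies that may still be optimal. If congested policies can be played for free, a few atoms suffice to learn the whole payoff function.

**Theorem 4.2.** *Under Assumption 3.1, a non-adaptive design achieves $\mathbb E[S_T]\lesssim T^{-(1-a)/2+\delta}$.*

The same tools apply to the Bayesian formulation of Steinberg et al.

**Proposition 4.3.** *If $f\sim\mathcal{GP}(0,K)$, then MF-GP-UCB, with a suitable horizon-dependent exploration parameter, satisfies $\mathbb E[R_T]\lesssim T^{1-(1-a)^2/2+\delta}$.*

Both results are proved in Appendix C. The upper bounds also hold for a squared exponential base kernel with any value of $\nu$, since its RKHS embeds in every Sobolev space. Both cumulative bounds then become $T^{1/2+\delta}$, uniformly in $A$.

## 5. Lower Bounds

**Theorem 5.1.** *For all sufficiently large $T$,*

$$
\mathfrak R_T\gtrsim T^{1-\theta},\qquad \mathfrak S_T\gtrsim T^{-(1-a)/2}.
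$$

*Both bounds already hold on regular grids with $|A|\lesssim T^a$.*

*Proof sketch.* The new case is cumulative regret for $a<1/2$. Divide the cube into $J$ districts with $n$ actions each. Hide a bonus of size $\varepsilon$ at one action in about half of the districts. Penalise the squared embedding distance from the uniform population.

When $\varepsilon$ is a large multiple of $J^{-1/a}$, collecting a constant fraction of the bonus is worthwhile. However, a learner with low regret must keep the mean squared mass of a district at $O(J^{-2})$. It therefore needs order $nJ^2/\varepsilon^2$ rounds to find the bonuses. The norm constraint allows $n\asymp J^{1/(1-a)}$, which gives $\varepsilon\asymp T^{-\theta}$. The full proof is in Appendix D.

**Corollary 5.2.** *We have $\mathfrak R_T=T^{1-\theta+o(1)}$ and $\mathfrak S_T=T^{-(1-a)/2+o(1)}$.*

Lemma A.2 gives $\gamma_T\lesssim T^{a+\delta}$ for $K$. Thus, when $\nu>d/2$, no algorithm has regret $\sqrt{T\gamma_T}\,\mathrm{polylog}(T,|A|)$ on this class.

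## 6. Conclusion

Once the kernel reflects the geometry of the actions, mean-field optimisation admits regret bounds independent of both the population size and the grid resolution. Finding a good population policy has the same exponent as finding a good action. Performing well during the search has a worse exponent exactly when $\nu>d/2$.

Our upper bounds lose a factor $T^\delta$, and we have not tracked their dependence on $|C|$. Algorithm 1 enumerates an exponentially large set, so finding an efficient algorithm with the same regret remains open. We do not claim that the Bayesian exponent in Proposition 4.3 is sharp.

## Appendix A. Preliminaries

### A.1 Sobolev estimates

The Matérn RKHS on the cube is the $L^2$ Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2004, Chapter 10). Let $\mathcal P$ be the polynomials of degree less than $\nu+d/2$. Partition the cube into congruent cubes $Q$ with side $h$ and centres $x_Q$. We use two standard estimates:

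$$
\sum_Q\inf_{P\in\mathcal P}\|F-P\|_{L^\infty(Q)}^2\lesssim h^{2\nu}\|F\|^2, \tag{1}
$$

$$
\Big\|\sum_Qv_Q\,\psi\Big(\frac{\cdot-x_Q}{h}\Big)\Big\|\lesssim h^{-\nu}\|v\|_2\qquad\text{for fixed }\psi\in C_c^\infty(\mathbb R^d). \tag{2}
$$

Estimate (1) combines the Bramble–Hilbert lemma (Dupont & Scott, 1980, including fractional orders) with Sobolev embedding, scaling, and summation of the squared local seminorms. For (2), bounded overlap gives the bound $h^{d/2-j}\|v\|_2$ at each integer order $j$, and interpolation gives the other orders.

A function of the action alone belongs to $H$, with $\sqrt{|C|}$ times its Matérn norm.

**Lemma A.1.** *There are subspaces $H_0\subset H_1\subset\cdots$ of $H$ with $\dim H_l\lesssim2^{ld}$ and $\sup_z\operatorname{dist}(\phi(z),H_l)\lesssim2^{-l\nu}$.*

*Proof.* Let $H_l^\perp$ consist of the functions that, in every context, are $L^2(Q)$-orthogonal to $\mathcal P$ on every dyadic cube $Q$ of side $2^{-l}$. Nesting and the dimension bound are immediate.

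The $L^2(Q)$ projection onto $\mathcal P$ is bounded on $L^\infty(Q)$, independently of the scale. Hence (1) gives $\|F\|_\infty\lesssim2^{-l\nu}\|F\|$ on $H_l^\perp$. The distance in the statement is the supremum of $F(z)$ over the unit ball of $H_l^\perp$. ∎

### A.2 Features

In $\mathbb F=\bigoplus_{n\ge1}H^{\otimes n}$, define

$$
\Phi(z,m)=e^{-\frac{\|m\|^2}{2\ell^2}}\Big(\frac{\phi(z)\otimes m^{\otimes n}}{\ell^n\sqrt{n!}}\Big)_{n\ge0},\qquad
\Psi(m)=e^{-\frac{\|m\|^2}{2\ell^2}}\Big(\frac{m^{\otimes(n+1)}}{\ell^n\sqrt{n!}}\Big)_{n\ge0}.
$$

Expanding the exponential shows that $\Phi(z,m_\mu)$ is a unit-norm feature map for $K$. Thus $f(z,\mu)=\langle w,\Phi(z,m_\mu)\rangle$ with $\|w\|\le B$, and $g(\mu)=\langle w,\Psi_\mu\rangle$ with $\Psi_\mu=\Psi(m_\mu)$.

In particular, $|f|\le B$. So $y_t-g(\mu_t)$ is conditionally centred and sub-Gaussian with variance proxy $B^2+R^2$. Termwise differentiation shows that $\Psi$ has bounded first and second derivatives on the unit ball of $H$, which contains every $m_\mu$.

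The next lemma passes approximation properties through a power series, in the spirit of Cohen & DeVore (2016). Its trace estimate and integral identity follow Janz et al. (2026).

**Lemma A.2.** *For every $b\in(a,1)$, there are Hilbertian norms $\|\cdot\|_*\ge\|\cdot\|$ on subspaces of $H$ and $\mathbb F$ with the following properties.*

*(i) The quantities $\|\phi(z)\|_*$, $\|\Phi(z,m_\mu)\|_*$ and $\|\Psi_\mu\|_*$ are $O(1)$, and $\|\Psi_\mu-\Psi_{\mu'}\|_*\lesssim\|m_\mu-m_{\mu'}\|_*$.*

*(ii) If $u_1,\dots,u_n\in\mathbb F$ satisfy $\|u_i\|_*\le\varrho$, then for every $\lambda>0$,*

$$
\log\det\Big(I+\lambda^{-1}\sum_iu_iu_i^*\Big)\le\frac2b\Big(\frac{n\varrho^2}{\lambda}\Big)^b.
$$

*Proof.* Put $q=2b/(1-b)>d/\nu$ and choose $\nu'\in(d/q,\nu)$. By Lemma A.1, the union of the $H_l$ is dense. Take an orthonormal basis $(e_i)$ adapted to these subspaces. Give the vectors in $H_l\ominus H_{l-1}$ the weight $\omega_i=\omega2^{l\nu'}$, where $H_{-1}=\{0\}$. For a large constant $\omega$, we have $\sum_i\omega_i^{-q}\le1/2$.

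Set $\|v\|_*^2=\sum_i\omega_i^2\langle v,e_i\rangle^2$. Then $\|\phi(z)\|_*^2\lesssim\sum_l2^{2l(\nu'-\nu)}$. Hence $\|\phi(z)\|_*$, and by convexity $\|m_\mu\|_*$, are at most a constant $\kappa$.

Give $e_{i_1}\otimes\dots\otimes e_{i_n}$ the weight $\omega_{i_1}\cdots\omega_{i_n}$. The resulting norm on $\mathbb F$ is multiplicative on tensor products, so

$$
\|m_\mu^{\otimes(n+1)}-m_{\mu'}^{\otimes(n+1)}\|_*\le(n+1)\kappa^n\|m_\mu-m_{\mu'}\|_*.
$$

The series $\sum_n(n+1)(\kappa/\ell)^n/\sqrt{n!}$ converges, and the scalar Gaussian factor is bounded and Lipschitz. This proves (i).

The $(-q)$-th powers of all weights on $\mathbb F$ sum to at most $\sum_{n\ge1}2^{-n}=1$. Therefore at most $\Lambda^q$ basis vectors have weight at most $\Lambda$. Let $\Sigma=\sum_iu_iu_i^*$. For $s>0$, the operator $\Sigma(\Sigma+s)^{-1}$ is dominated by both $I$ and $\Sigma/s$. Splitting its trace at weight $\Lambda$ gives

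$$
\operatorname{tr}\Sigma(\Sigma+s)^{-1}\le\Lambda^q+\frac{n\varrho^2}{s\Lambda^2}.
$$

For $\Lambda^{q+2}=n\varrho^2/s$, the right side equals $2(n\varrho^2/s)^b$. Now use $\log\det(I+\Sigma/\lambda)=\int_\lambda^\infty\operatorname{tr}\Sigma(\Sigma+s)^{-1}\,ds/s$. ∎

### A.3 Estimation

The following argument is the maximum-variance analysis of Vakili et al. (2021), keeping track of the size of the directions.

**Lemma A.3.** *Suppose $\|u\|_*\le\varrho\lesssim1$ on $\mathcal U$. With probability at least $1-T^{-2}$, the output of $\mathrm{Estimate}(\mathcal U,n)$ satisfies*

$$
\max_{u\in\mathcal U}|\langle\hat w-w,u\rangle|\lesssim\varrho^b(\lambda/n)^{(1-b)/2}.
$$

*Proof.* Let $\sigma^2=\max_{u\in\mathcal U}\langle u,V_n^{-1}u\rangle$. Then $\sigma^2\le\varrho^2/\lambda\lesssim1$. By the greedy choice,

$$
n\log(1+\sigma^2)\le\sum_i\log\big(1+\langle u_i,V_{i-1}^{-1}u_i\rangle\big)=\log\det(V_n/\lambda).
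$$

Lemma A.2 therefore gives $\sigma^2\lesssim n^{-1}(n\varrho^2/\lambda)^b$.

The bias along $u$ has absolute value $\lambda|\langle u,V_n^{-1}w\rangle|\le B\sqrt\lambda\,\sigma$. The design does not depend on the measurements, and $\sum_i\langle u,V_n^{-1}u_i\rangle^2\le\sigma^2$. The random error is thus sub-Gaussian with variance proxy $O(\sigma^2)$. By a union bound, it is $O(\sqrt\lambda\,\sigma)$ on all of $\mathcal U$ with the stated probability. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Bounding the rounding error

The rate in the next lemma is familiar from the approximation of convex hulls (Ball & Pajor, 1990; Siegel & Xu, 2024). We need an unbiased version that preserves the context distribution. We obtain it by iterated rounding, as in Beck & Fiala (1981) and Bansal (2019).

**Lemma B.1.** *There is a constant $\kappa_0$ such that, for every $\mu\in\mathcal M_A$ and integer $J\ge1$, some random $\mu'\in\mathcal M_A$ has at most $\kappa_0J$ atoms and satisfies*

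$$
\mathbb E\mu'=\mu,\qquad \mathbb E\|m_{\mu'}-m_\mu\|^2\lesssim J^{-1/a}.
$$

*Proof.* Choose $l$ with $2^{ld}\asymp J$, and let $\Pi$ project onto $H_l$. Then $\|(I-\Pi)\phi(z)\|\le\eta$ for some $\eta\asymp J^{-\nu/d}$.

Consider the polytope of vectors $\zeta\in\mathbb R^{A\times C}$ that have context marginal $p$ and satisfy

$$
\Pi m_\zeta=\Pi m_\mu,\qquad \lfloor J\mu(z)\rfloor\le J\zeta(z)\le\lceil J\mu(z)\rceil\quad\text{for all }z.
$$

It is contained in $\mathcal M_A$. The marginal and projection conditions amount to $s\lesssim J$ linear equations. Start at $\zeta=\mu$, and define

$$
\Gamma(\zeta)=2\eta^2\|\zeta-\mu\|_2^2-\|m_\zeta-m_\mu\|^2.
$$

Let $F=\{z:J\zeta(z)\notin\mathbb Z\}$, and suppose $|F|>2s$. The vectors supported on $F$ that solve the homogeneous equations form a space of dimension greater than $|F|/2$. Each such vector has $m_v=\sum_{z\in F}v(z)(I-\Pi)\phi(z)$. An orthonormal basis $(v_i)$ of this space therefore satisfies

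$$
\sum_i\|m_{v_i}\|^2\le\sum_{z\in F}\|(I-\Pi)\phi(z)\|^2\le|F|\eta^2.
$$

Some basis vector $v$ has $\|m_v\|^2\le2\eta^2$, so $\Gamma$ is convex along $v$.

The line $\zeta+\mathbb Rv$ meets the polytope in a segment with $\zeta$ in its interior. Jump to one of its endpoints, with probabilities that preserve the mean. This reduces $|F|$ and does not reduce $\mathbb E\Gamma$. Repeat until $|F|\le2s$, and call the result $\mu'$.

Every atom outside $F$ has mass at least $1/J$, so $\mu'$ has at most $J+2s$ atoms. Moreover, $\|\mu'-\mu\|_2^2\le\|\mu'-\mu\|_\infty\|\mu'-\mu\|_1\le2/J$. Since $\mathbb E\Gamma(\mu')\ge\Gamma(\mu)=0$,

$$
\mathbb E\|m_{\mu'}-m_\mu\|^2\le4\eta^2/J\lesssim J^{-1-2\nu/d}=J^{-1/a}.\qquad∎
$$

Let $A_0\subset A$ be a smallest $1/T$-net of $A$ for the distance $\|k_\nu(x,\cdot)-k_\nu(x',\cdot)\|$. Hölder continuity gives $\log|A_0|\lesssim\log T$.

Let $\mathcal X$ consist of the policies for which each $\xi(\cdot|c)$ is supported on at most $\kappa_0J$ points of $A_0$, with probabilities in $T^{-2}\mathbb Z$. Then $\log|\mathcal X|\lesssim J\log T$.

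Apply Lemma B.1 to an optimal policy $\mu$. In Taylor's formula around $m_\mu$, the linear term has mean zero. Hence some realisation $\mu'$ loses only $O(J^{-1/a})$ in payoff. Moving its atoms to $A_0$ and rounding its conditional probabilities changes its embedding by $O(1/T+J/T^2)$. Since $J\le T$, we obtain

$$
\max_{\mathcal M_A}g-\max_{\mathcal X}g\lesssim J^{-1/a}+T^{-1}\lesssim T^{-\theta}. \tag{3}
$$

### B.2 Bounding the estimation error

We build the partitions by Maurey's empirical method (Pisier, 1981). The empirical embedding of $2^j$ independent draws from $\mu$ has mean squared $\|\cdot\|_*$-error at most $\kappa^22^{-j}$. For each $\mu\in\mathcal X$ and $j<L$, fix a sample that attains this bound.

For $j<L$, place two policies in the same cell of $\mathcal C_j$ when their samples agree at all levels $0,\dots,j$. Let $\mathcal C_L$ consist of singletons. These partitions are nested, and $\log|\mathcal C_j|\lesssim2^j\log T$ for every $j\le L$. The embeddings in any cell of $\mathcal C_j$ have $\|\cdot\|_*$-diameter at most $2\kappa2^{-j/2}$.

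The direction $u_j(\mu)$ depends only on the $\mathcal C_j$-cell of $\mu$, so level $j$ uses $\lambda\lesssim2^j\log T$. For $j\ge1$, the two policies defining $u_j(\mu)$ share a cell of $\mathcal C_{j-1}$. Lemma A.2(i) therefore gives $\|u_j(\mu)\|_*\lesssim2^{-j/2}$ at every level. Also, $\sum_ju_j(\mu)=\Psi_\mu$.

There are at most $T$ calls to Estimate. Apply Lemma A.3 to each, conditionally on the past. With probability at least $1-1/T$, every completed phase satisfies

$$
\max_{\mathcal E}|\hat g-g|\lesssim\sum_{j=0}^L2^{-jb/2}\Big(\frac{2^j\log T}{n}\Big)^{(1-b)/2}\lesssim(\log T)^2n^{-(1-b)/2}J^{(1-2a)_+/2}.
$$

Choose $\kappa_1$ so that this error is at most $\Delta_n$.

### B.3 Bounding the regret

On this event, a best policy in $\mathcal X$ is never removed. Every survivor of phase $n$ has payoff within $4\Delta_n$ of it. Phase $n$ lasts $(2L+1)n$ rounds and plays only active policies.

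The first phase costs $O(\log T)$, and the failure event contributes $O(1)$. Summing over the remaining phases and using (3) gives

$$
\mathbb E[R_T]\lesssim T^{1-\theta}+(\log T)^3\,T^{(1+b)/2}J^{(1-2a)_+/2}.
$$

By the definition of $\theta$, we have $\frac{1+a}{2}+\frac{a\theta(1-2a)_+}{2}=1-\theta$. The second term is therefore $O((\log T)^3T^{1-\theta+\delta/2})$. ∎

## Appendix C. Proofs of Theorem 4.2 and Proposition 4.3

We keep $b=a+\delta$ and the net $A_0$ from Appendix B.

### C.1 Bounding the simple regret

We may assume that $T$ is large. Put $G(\mu)=e^{\|m_\mu\|^2/2\ell^2}g(\mu)$. The multiplier is known and lies in $[1,e^{1/2\ell^2}]$. Truncating the series for $\Psi$ gives a polynomial $G_r$ in $\mu$, of degree at most $r$, with

$$
|G-G_r|\le B\sum_{n\ge r}\frac{\ell^{-n}}{\sqrt{n!}}\le\frac1T
$$

for some $r=O(\log T/\log\log T)$.

Policies have total mass one, so $G_r(\mu)=\mathcal B(\mu,\dots,\mu)$ for a symmetric $r$-linear form $\mathcal B$. Fix $\mu\in\mathcal M_{A_0}$. Drawing one action from each $\xi(\cdot|c)$ gives a random deterministic policy with mean $\mu$. Let $v_1,\dots,v_r$ be independent copies of it.

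Then $G_r(\mu)=\mathbb E\,\mathcal B(v_1,\dots,v_r)$, and the polarisation identity yields

$$
G_r(\mu)=\frac1{r!}\sum_{i=1}^r(-1)^{r-i}\binom ri\,i^r\;\mathbb E\,G_r\Big(\frac{v_1+\dots+v_i}{i}\Big). \tag{4}
$$

The absolute values of the coefficients sum to at most $2^rr^r/r!\le(2e)^r=T^{o(1)}$.

Let $\mathcal Y$ consist of the averages of at most $r$ deterministic policies on $A_0$, with repetitions allowed. Then $\log|\mathcal Y|\lesssim(\log T)^2$. Run $\mathrm{Estimate}(\{\Psi_\mu:\mu\in\mathcal Y\},T)$. By Lemma A.3, with probability at least $1-T^{-2}$, this estimates $g$ on $\mathcal Y$ with error $O(T^{-(1-b)/2}\log T)$. It therefore estimates $G_r$ on $\mathcal Y$ to the same order.

Substitute these estimates into (4) and divide by the known multiplier. This estimates $g$ uniformly on $\mathcal M_{A_0}$ with error $T^{-(1-b)/2+o(1)}$. Recommend a maximiser of the estimate. Restricting to $A_0$ costs $O(1/T)$, and the failure event costs $O(T^{-2})$. This proves Theorem 4.2. ∎

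### C.2 Bounding the Bayesian regret

We follow Russo & Van Roy (2014) and Steinberg et al. (2025), with a smaller net. Let $\bar f_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation of $f$. MF-GP-UCB maximises

$$
\alpha_t(\mu)=\sum_z\mu(z)\big[\bar f_{t-1}(z,\mu)+\beta\sigma_{t-1}(z,\mu)\big].
$$

For $\varepsilon\le1$, apply Lemma B.1 with $J\asymp\varepsilon^{-2a}$ and discretise the atoms and probabilities as before. This gives an $\varepsilon$-net $\mathcal N_\varepsilon$ of $\mathcal M_A$ in embedding distance, with

$$
\log|\mathcal N_\varepsilon|\lesssim\varepsilon^{-2a}\log(2/\varepsilon)\lesssim\varepsilon^{-2b}.
$$

The Gaussian process $g$ has canonical distance $\|\Psi_\mu-\Psi_{\mu'}\|\lesssim\|m_\mu-m_{\mu'}\|$. Dudley's entropy bound for its modulus of continuity gives

$$
\mathbb E\Big[\max_{\mathcal M_A}g-\max_{\mathcal N_\varepsilon}g\Big]\lesssim\int_0^\varepsilon s^{-b}\,ds\lesssim\varepsilon^{1-b}.
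$$

The posterior standard deviation of $g(\mu)$ is at most $\sum_z\mu(z)\sigma_{t-1}(z,\mu)\le1$. Thus $\mathbb E(g(\mu)-\alpha_t(\mu))_+\le e^{-\beta^2/2}$ for each fixed $\mu$. With $\beta^2=2\log(T|\mathcal N_\varepsilon|)$,

$$
\mathbb E\Big[\max_{\mathcal N_\varepsilon}g-g(\mu_t)\Big]\le\frac1T+\mathbb E[\alpha_t(\mu_t)-g(\mu_t)]=\frac1T+\beta\,\mathbb E\,\sigma_{t-1}(z_t,\mu_t).
$$

We have $\sum_t\sigma_{t-1}(z_t,\mu_t)\lesssim\sqrt{T\gamma_T}$ (Srinivas et al., 2010, Lemma 5.4), and $\gamma_T\lesssim T^b$ by Lemma A.2. Take $\varepsilon=T^{-(1-b)/2}$. Then

$$
\mathbb E[R_T]\lesssim T\varepsilon^{1-b}+\varepsilon^{-b}T^{(1+b)/2}\lesssim T^{1-(1-b)^2/2}\le T^{1-(1-a)^2/2+\delta}.\qquad∎
$$

## Appendix D. Proof of Theorem 5.1

### D.1 The payoffs

Let $A$ be the centres of a partition of the cube into $N$ congruent cubes. Let $u$ be the policy that is uniform on $A$ in every context, and write $\bar\mu$ for the action marginal of $\mu$. Put

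$$
D(\mu)=\|m_\mu-m_u\|^2,\qquad g_0(\mu)=e^{-D(\mu)/2\ell^2}.
$$

Since $D\le4$, we have $1-g_0\asymp D$ and $g_0\ge e^{-2/\ell^2}$.

For $S\subset A$ and $\iota\in\{0,1\}$, consider the payoff shared by all agents,

$$
f(z,\mu)=B_0\,g_0(\mu)\big(\iota+\varepsilon\bar\mu(S)\big). \tag{5}
$$

We claim that, for a small constant $B_0>0$, it satisfies Assumption 3.1 whenever

$$
\varepsilon\sqrt{|S|}\,N^{\nu/d}\le1. \tag{6}
$$

By (2), there is $F\in H$ with $\|F\|\lesssim1$ that equals $\varepsilon\mathbf 1_S$ on $A$ in every context. The bracket in (5) equals

$$
\big(\iota+\langle F,m_u\rangle\big)+\langle F,m_\mu-m_u\rangle.
$$

The Gaussian kernel is translation invariant, so $\Phi(z,m_\mu-m_u)$ is also a feature map for $K$. The constant function $\mathbf 1$ lies in $H$. In these features, $f/B_0$ has only two nonzero coefficients, $(\iota+\langle F,m_u\rangle)\mathbf 1$ and $\ell\,\mathbf 1\otimes F$. Both have bounded norm, which proves the claim.

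### D.2 One hidden action

This part is the standard argument of Scarlett et al. (2017). Take $\iota=0$, $\varepsilon=N^{-\nu/d}$ and $S=\{x\}$, with $x$ uniform on $A$.

Since $\sum_x\bar\mu_t(x)^2\le1$, the Kullback–Leibler divergence from the zero-payoff experiment to this one averages at most $B_0^2\varepsilon^2T/(2R^2N)$ over $x$. By Pinsker's inequality, each played or recommended policy puts expected mass at most

$$
\frac1N+\frac{B_0\varepsilon}{2R}\sqrt{\frac TN}
$$

on $x$. For $N$ a sufficiently large multiple of $T^a$, rounded to a $d$-th power, this is at most $e^{-2/\ell^2}/2$.

The optimal payoff is at least $B_0\varepsilon e^{-2/\ell^2}$, whereas $g(\mu)\le B_0\varepsilon\bar\mu(x)$. Each round, and the recommendation, therefore has expected regret $\gtrsim\varepsilon\asymp T^{-(1-a)/2}$. This proves the simple regret bound for all $a$, and the cumulative bound for $a\ge1/2$.

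### D.3 Many hidden actions

Now let $a<1/2$. Write $N=Jn$, where $J$ and $n$ are $d$-th powers to be chosen in D.6. Divide the cube into $J$ congruent cubic districts $Q_i$, each containing $n$ actions.

Draw $s_1,\dots,s_J$ independently. With probability $1/2$, let $s_i=\varnothing$. Otherwise, draw it uniformly from $A\cap Q_i$. Let $S$ be the set of selected actions, and put $\bar\mu(\varnothing)=0$. Use (5) with $\iota=1$ and $\varepsilon=\kappa_2J^{-1/a}\le1$, where $\kappa_2$ is a large constant.

The first lemma says that crowding is costly.

**Lemma D.1.** *Every policy satisfies $J\sum_i\bar\mu(Q_i)^2\lesssim1+J^{1/a}D(\mu)$.*

*Proof.* Let $\chi_i$ be rescaled translates of a fixed smooth function with values in $[0,1]$. Choose it so that $\chi_i=1$ on $Q_i$ and $\chi_i$ vanishes outside $Q_i$ and its neighbouring cubes.

Put $F=\sum_i\bar\mu(Q_i)\chi_i$ and $v^2=\sum_i\bar\mu(Q_i)^2$. By (2), $\|F\|\lesssim J^{\nu/d}v$. Also,

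$$
v^2\le\int F\,d\mu\le\int F\,du+\|F\|\sqrt{D(\mu)},\qquad\int F\,du\le\frac{3^d}{J}.
$$

Hence $v^2\lesssim J^{-1}+J^{2\nu/d}D(\mu)$. Multiply by $J$. ∎

The second says that an informed controller can collect the bonuses cheaply.

**Lemma D.2.** *There is a constant $\tau\in(0,1]$ such that, for all large $n$ and every $S$ as above, some policy $\mu_S$ has $\bar\mu_S(S)\ge\tau|S|/J$ and $D(\mu_S)\lesssim J^{-1/a}$.*

*Proof.* Let $u_i$ be uniform on $A\cap Q_i$. Rescale $Q_i$ to the unit cube. As $n\to\infty$, the Gram matrix in $L^2(u_i)$ of a fixed basis of $\mathcal P$ converges to its positive definite Lebesgue counterpart. So, for large $n$ and $s_i\ne\varnothing$, there is $q_i\in\mathcal P$ with

$$
\int Pq_i\,du_i=P(s_i)\quad\text{for all }P\in\mathcal P,\qquad |q_i|\le1/\tau\ \text{ on }Q_i.
$$

Set $\eta_i=\tau(\delta_{s_i}-q_iu_i)$, or $\eta_i=0$ if $s_i=\varnothing$. Then $\eta_i$ annihilates $\mathcal P$ and has total variation norm at most $2$. The measure $u_i+\eta_i$ is a probability measure, with mass at least $\tau$ at $s_i$ when $s_i\neq\varnothing$.

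Play $\bar\mu_S=J^{-1}\sum_i(u_i+\eta_i)$ in every context. For $F$ in the Matérn RKHS, (1) and Cauchy–Schwarz give

$$
\Big|\int F\,d(\bar\mu_S-\bar u)\Big|\le\frac2J\sum_i\inf_{P\in\mathcal P}\|F-P\|_{L^\infty(Q_i)}\lesssim J^{-1/2-\nu/d}\|F\|.
$$

Since $\sum_cp(c)^2\le1$, this implies $D(\mu_S)\lesssim J^{-1/a}$. ∎

### D.4 Consequences of low regret

Fix an algorithm. From now on, expectations include the draw of $S$. Lemma D.2 and $\mathbb E|S|=J/2$ give

$$
\mathbb E[\max g]/B_0\ge1+\tau\varepsilon/2-O(J^{-1/a})\ge1+\tau\varepsilon/4,
$$

once $\kappa_2$ is large enough. We fix such a $\kappa_2$.

Every policy satisfies $g(\mu)/B_0\le g_0(\mu)+\varepsilon\bar\mu(S)$. Define the average congestion cost and the average mass on the bonuses by

$$
\mathcal D=\frac1T\sum_t\mathbb E[1-g_0(\mu_t)],\qquad\mathcal H=\frac1T\sum_t\mathbb E\,\bar\mu_t(S)\le1.
$$

Then

$$
\frac{\mathbb E[R_T]}{B_0T}\ge\frac{\tau\varepsilon}{4}+\mathcal D-\varepsilon\mathcal H.
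$$

Suppose, for a contradiction, that $\mathbb E[R_T]\le B_0\tau\varepsilon T/8$. It follows that

$$
\mathcal H\ge\tau/8,\qquad\mathcal D\le\varepsilon. \tag{7}
$$

Put $Y_i=\frac{J^2}{T}\sum_t\bar\mu_t(Q_i)^2$. Lemma D.1 and (7) give, for a constant $\kappa_3$,

$$
\frac1J\sum_i\mathbb EY_i\le\kappa_3. \tag{8}
$$

### D.5 Bounding the information

Let $\mathbb P_{i,x}$ be the joint law of $(s_j)_{j\ne i}$ and the history, conditioned on $s_i=x$. Since $s_i=\varnothing$ has probability $1/2$, we have $\mathbb E_{i,\varnothing}Z\le2\mathbb EZ$ for every $Z\ge0$.

Given $\mu_t$, the law of $z_t$ does not depend on $S$. Changing $s_i$ from $\varnothing$ to $x$ changes the mean of $y_t$ by at most $B_0\varepsilon\bar\mu_t(x)$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_{i,\varnothing}\,\|\,\mathbb P_{i,x})\le\frac{B_0^2\varepsilon^2}{2R^2}\sum_t\mathbb E_{i,\varnothing}\,\bar\mu_t(x)^2.
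$$

Use $\sum_{x\in A\cap Q_i}\bar\mu_t(x)^2\le\bar\mu_t(Q_i)^2$ and (8). The average divergence over the $Jn$ pairs $(i,x)$ is then at most

$$
\mathcal K=\frac{\kappa_3B_0^2}{R^2}\cdot\frac{\varepsilon^2T}{nJ^2}.
$$

Put $X_{i,x}=\frac JT\sum_t\bar\mu_t(x)$. These variables satisfy

$$
\mathcal H=\frac1J\sum_i\mathbb EX_{i,s_i},\qquad X_{i,x}^2\le Y_i,\qquad\sum_{i,x}X_{i,x}=J.
$$

For any $\Theta>0$ and $X\ge0$, we have $X\le\min(X,\Theta)+X^2/\Theta$. Applying Pinsker's inequality to the truncated part gives

$$
\mathbb EX_{i,s_i}\le\frac1{2n}\sum_{x\in A\cap Q_i}\Big(\mathbb E_{i,\varnothing}X_{i,x}+\Theta\sqrt{\mathrm{KL}(\mathbb P_{i,\varnothing}\,\|\,\mathbb P_{i,x})}\Big)+\frac{\mathbb EY_i}{\Theta}.
$$

Averaging over $i$ and applying Jensen's inequality,

$$
\mathcal H\le\frac1n+\Theta\sqrt{\mathcal K}+\frac{\kappa_3}{\Theta}.
$$

Take $\Theta=32\kappa_3/\tau$. Suppose that $n\ge32/\tau$ and that

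$$
T\le\kappa_4\,nJ^2/\varepsilon^2 \tag{9}
$$

for a sufficiently small constant $\kappa_4$. Then $\mathcal H\le3\tau/32$, contradicting (7). Thus (9) forces $\mathbb E[R_T]\gtrsim\varepsilon T$.

### D.6 Choosing the parameters

Given $J$, let $n$ be the largest $d$-th power with $\varepsilon\sqrt J\,(Jn)^{\nu/d}\le1$. This ensures (6) for every draw of $S$. Since $\varepsilon=\kappa_2J^{-1/a}$, for large $J$ we have

$$
n\asymp J^{1/(1-a)},\qquad\frac{nJ^2}{\varepsilon^2}\asymp J^{\frac1{1-a}+2+\frac2a}=J^{1/(a\theta)}.
$$

We can therefore satisfy (9) with a $d$-th power $J\asymp T^{a\theta}$. As $T\to\infty$, we have $n\to\infty$ and $\varepsilon\asymp T^{-\theta}\to0$, so the remaining conditions hold for large $T$. The grid has size

$$
N=Jn\asymp T^{a(2-a)/(2+a-2a^2)}\le T^a.
$$

The regret averaged over $S$ is $\gtrsim T^{1-\theta}$, so the same bound holds for at least one admissible payoff. ∎
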